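\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\title{Reserving capacity for strategic walk-in customers in an overloaded appointment system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much time an appointment schedule must leave free when walk-in customers choose when to arrive. There is one exponential server of rate one, the number of walk-ins is Poisson with mean $\lambda$, nobody arrives before opening, and scheduled customers have non-preemptive priority. The session length $T$ is large, $\lambda/T\in(0,1)$ is fixed, and total demand exceeds $T$ by an amount proportional to $T$. The cost is total waiting time plus idle time, the latter with a weight that grows at most linearly in $T$. Call the free time in excess of $\lambda$ the reserve. For arbitrary schedules, the equilibrium waiting time is $o(T)$ if and only if the reserve is much larger than $\sqrt T$. The optimal reserve is $\sqrt{2\lambda\log T}+O(\sqrt T)$. A schedule optimised for uniformly arriving walk-ins reserves too little. If all walk-ins are strategic, it loses a constant factor, which can exceed $1.7$ for any fixed idle weight. When the idle weight is proportional to $T$ and the overload need only be much larger than $\sqrt T$, the worst loss has exact order $(T/\log T)^{1/4}$. Finally, for proportional overload, one explicit schedule is asymptotically optimal for every share of strategic customers.
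\end{abstract}

\section{Introduction}

A clinic that takes both appointments and walk-in customers has to decide how much of the day to keep open for the latter. The usual answer is their expected workload plus a margin of the order of its standard deviation. This answer treats the arrival pattern of the walk-ins as given.

Suppose, however, that the clinic is overbooked, so that a backlog of scheduled customers is present at closing time. A walk-in who has not reached the server by then must wait for the whole backlog. Only the last few walk-ins run this risk, and each can avoid it by arriving a little earlier. In equilibrium all walk-ins have the same expected waiting time. They therefore keep moving forward until everybody waits as long as the last one does, and a risk that concerned a few customers becomes a cost for all of them.

We quantify this effect in the model of Karunarathne, Koopmans and Wang~\cite{KKW}. For sessions of ten mean service times, they found numerically that a schedule designed for naive (uniformly arriving) walk-ins loses less than $3\%$ against strategic ones. We show that this robustness fails in long overloaded sessions, and we determine the margin that restores it.

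Let $T$ be the session length, $\lambda$ the expected number of walk-ins and $n$ the expected number of all customers. The \emph{reserve} $s$ is the time the appointments would leave free if each service took exactly its mean, minus $\lambda$. The asymptotic results below take $T\to\infty$ with $\lambda/T\in(0,1)$ fixed and an idle-time weight that grows at most linearly. Unless stated otherwise, the overload $n-T$ is proportional to $T$ and all walk-ins are strategic.
\begin{itemize}
\item In every finite instance, every schedule with $s>0$ has equilibrium waiting time at most $8n(n+s)/s^2$, and the order $n^2/s^2$ cannot be improved. In long sessions the waiting time is $o(T)$ exactly when $s/\sqrt T\to\infty$. For schedules that match capacity to uniform arrivals, the transition follows a Gaussian tail.
\item The optimal reserve is $\sqrt{2\lambda\log T}+O(\sqrt T)$. No fixed number of standard deviations is enough.
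\item The schedule that is optimal for naive walk-ins makes strategic walk-ins wait for a time of order $T$, and so loses a constant factor. If the idle weight is proportional to $T$ and smaller overloads $n-T\gg\sqrt T$ are admitted, the worst factor has order $(T/\log T)^{1/4}$.
\item Even spacing with reserve $\sqrt{(T+\lambda)\log T}$, with the surplus booked at closing time, is asymptotically optimal for every share of strategic walk-ins. Among schedules that are asymptotically optimal for naive walk-ins, its second-order cost against strategic ones is the least possible.
\end{itemize}

Section~\ref{s:lit} discusses earlier work and Section~\ref{s:model} sets up the model. Section~\ref{s:nash} bounds the equilibrium waiting time under an arbitrary schedule, and Section~\ref{s:long} applies the bounds to long sessions. Section~\ref{s:sched} treats the choice of the schedule, and Section~\ref{s:concl} lists what remains open.

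\section{Related Literature}\label{s:lit}

\subsection{Appointment systems with walk-in customers}

Wang, Liu and Wan~\cite{WLW} optimise appointments against a given walk-in process. Liu et al.~\cite{Liu} allocate capacity when patients choose between booking and walking in, which is a choice of channel rather than of arrival time.

The closest asymptotic study is that of Armony, Atar and Honnappa~\cite{AAH}, who consider a long overloaded session with no-shows and no walk-ins. Their schedule spaces appointments evenly, leaves slack of order $\sqrt T$, and books the surplus at closing time. It is optimal at fluid scale, and at diffusion scale in a further large-horizon limit. We borrow this form of schedule, as well as their scaling in which the weight of the server's time grows with the session. With strategic walk-ins, slack of order $\sqrt T$ turns out to be suboptimal even at fluid scale.

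\subsection{Strategic behaviour of walk-in customers}

The arrival-time game is due to Glazer and Hassin~\cite{GH}, and its version without early arrivals to Hassin and Kleiner~\cite{HK}; see the survey~\cite{HR}. Juneja and Shimkin~\cite{JS} prove convergence to a fluid equilibrium for a first-come, first-served queue with tardiness costs. Talak, Manjunath and Proutiere~\cite{TMP} let customers buy priority. Scheduled customers were introduced into the game in~\cite{KKW}, where the equilibrium is characterised and schedules are optimised numerically. Our Proposition~\ref{p:upper} develops the coupling in the uniqueness proof of that paper.

That competition for a limited supply dissipates its value through waiting is an old idea~\cite{HS}. Closest in spirit is the parking lot problem of Arbatskaya, Mukhopadhaya and Rasmusen~\cite{AMR}. There, welfare jumps when supply falls short of demand, so supply should be set well above an uncertain demand's mean. In our model everybody is served, and the scarce good is created by the schedule and the priority rule. We know of no earlier asymptotic analysis of overloaded sessions with strategically timed walk-ins, and of no earlier bound on the loss from treating them as naive.

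\section{Model and preliminaries}\label{s:model}

A single server opens at time $0$, admits customers until time $T$, and serves all who were admitted. Service times are independent and exponential with mean one. There are $M\ge1$ punctual scheduled customers. We let $A(t)$ count the appointments in $[0,t]$, with $A(0-)=0$. As in~\cite{AAH}, and unlike in~\cite{KKW}, several appointments may share a time.

A Poisson number of walk-ins, with mean $\lambda>0$, draw their arrival times independently from a distribution $F$ on $[0,T]$. Scheduled customers have non-preemptive priority, also over walk-ins who arrive at the same instant. Each class is served in order of arrival, and tied walk-ins are ordered at random. Put
\[
n=M+\lambda,\qquad D=n-T,\qquad s=\max_{0\le t\le T}\{t-A(t-)\}-\lambda .
\]
We call $D$ the \emph{overload} and $s$ the \emph{reserve}. Let $E_w(t)$ be the expected waiting time of a walk-in who arrives at time $t$.

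\begin{definition}
$F$ is an equilibrium with waiting time $E_w$ if $E_w(t)\ge E_w$ for all $t\in[0,T]$, with equality for $F$-almost every $t$.
\end{definition}

Equilibria are constructed in~\cite{KKW}, and Appendix~\ref{a:ex} checks that the construction allows shared appointment times. Our results hold for every equilibrium. As noted in~\cite{KKW}, an equilibrium has no atom in $(0,T]$, since arriving just before the atom would be strictly better.

Let $E_s$ be the total expected wait of the scheduled customers, and $E_I$ the expected idle time in $[0,T]$. The cost is
\[
\Phi=E_s+\lambda\int E_w(t)\,dF(t)+R\,E_I,\qquad R\ge0 .
\]
This is the objective of~\cite{KKW} divided by $1-\gamma$, with $R=\gamma/(1-\gamma)$. We write $\Phi_e$ for the cost in equilibrium and $\Phi_u$ for the cost under uniform $F$. Their infima over all schedules are $\Phi_e^*$ and $\Phi_u^*$.

\paragraph{Ranks and timetables.}
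We represent the walk-ins by a unit-rate Poisson process on $[0,\lambda]$, marked with service times, and call a customer's position her \emph{rank}. Let $Z(x)$ be the work of the ranks in $[0,x]$. It has mean $x$ and variance $2x$. A \emph{timetable} is a nondecreasing map $\tau:[0,\lambda]\to[0,\infty)$ that assigns arrival times to ranks. The distribution $F$ corresponds to $\tau_F(x)=\inf\{t\ge0:\lambda F(t)\ge x\}$.

The scheduled work arriving in $[0,t]$ is $Y(t)=A(t)+U_{A(t)}$, where $U_j$ is the centred sum of the first $j$ scheduled service times. Define the total work $X$, the realised reserve $H$ and the largest fluctuation $\Delta$ by
\begin{gather*}
X=Y(T)+Z(\lambda),\qquad H=\max_{0\le t\le T}\{t-Y(t-)\}-Z(\lambda),\\
\Delta=\max_{j\le M}|U_j|+\sup_{x\le\lambda}|Z(x)-x| .
\end{gather*}
Then $|X-n|\le\Delta$ and $|H-s|\le\Delta$. The work arriving in any interval is within $2\Delta$ of its mean, and Doob's inequality gives $\E\Delta^2\le12n$. The workload at time $t$ is
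\begin{equation}\label{e:V}
V(t)=\max_{0\le v\le t}\{\text{work arriving in }[v,t]-(t-v)\},\qquad m(t):=\E V(t).
\end{equation}

Given $\tau$ and $x$, consider the system fed only by the appointments and the ranks up to $x$. Let $B_\tau(x)$ be the first time at or after $\tau(x)$ at which it is empty. A tagged walk-in of rank $x$ begins service at exactly this time. For $\tau\equiv0$ we write
\[
B_0(x)=\min\{u\ge0:u\ge Y(u)+Z(x)\},\qquad w_0=\frac1\lambda\int_0^\lambda\E B_0(x)\,dx\ \ge\ \frac\lambda2 .
\]
Thus $w_0$ is the expected wait when all walk-ins come at opening. The definitions give
\begin{equation}\label{e:B}
B_0(x)\le B_\tau(x)\le\tau(x)+X,\qquad B_0(\lambda)=X>T\ \text{ if }H<0,\qquad B_0(\lambda)\le T\ \text{ if }H>0 .
\end{equation}

\begin{lemma}\label{l:cost}
For every schedule and every $F$ we have $m(T)=D+E_I$ and
\begin{align}
\Phi&=\int_0^Tm(t)\,dt+\tfrac12\E V(T)^2+RE_I-n\label{e:exact}\\
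&=\int_0^Tm(t)\,dt+\tfrac12(D+E_I)^2+RE_I+O(n).\label{e:cost}
\end{align}
In equilibrium,
\begin{equation}\label{e:low}
\Phi_e\ge\lambda E_w+\tfrac12\bigl((D+s-1)^+\bigr)^2+Rs^+ .
\end{equation}
\end{lemma}

\begin{proof}
Conservation of work gives $m(T)=D+E_I$. By memorylessness, $m(t)$ is also the mean number of customers present, so the total expected wait is $\int_0^\infty m(t)\,dt-n$. After $T$ the workload falls at unit rate, which proves~\eqref{e:exact}. By~\eqref{e:V}, $V(T)$ is within $2\Delta$ of a constant. Its variance is therefore $O(n)$, which proves~\eqref{e:cost}.

Let $t$ attain the maximum in the definition of $s$. The mean work arriving before $t$ is at most $t-s$, so $E_I\ge s^+$. There are $K=D+s+T-t$ appointments in $[t,T]$. The one preceded by $j$ of the others waits at least $(j-(T-t))^+$ on average. Summing over $0\le j<K$ gives $E_s\ge\frac12((D+s-1)^+)^2$.
\end{proof}

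\paragraph{Standard tools.}
Let $Q$ be the standard normal tail function. Besides the maximal inequalities of Doob and Kolmogorov, we use three results.
\begin{itemize}
\item \emph{Kingman's bound}~\cite{King}. The maximum of a random walk whose steps have mean $-\theta<0$ and variance one has mean at most $1/(2\theta)$.
\item \emph{Cram\'er's theorem}~\cite[XVI.7]{Feller}. A standardised sum of $k$ i.i.d.\ variables, with moment generating function finite near zero, exceeds $y$ with probability $(1+o(1))Q(y)$ when $0\le y=O(\sqrt{\log k})$. We need only the lower bound, for $U_k$ and for $Z(\lambda)\ge Z(\lfloor\lambda\rfloor)$.
\item \emph{Harris's inequality} (see~\cite[Theorem~20.4]{LP} for the Poisson part). Take finitely many independent real variables and an independent Poisson process. Two bounded functions of them that increase with each variable, and when points are added, have nonnegative covariance.
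\end{itemize}

\section{Nash equilibrium}\label{s:nash}

The bounds of this section hold for all parameters and all schedules. None of them requires the equilibrium to be computed.

\subsection{Comparison bounds}

Every timetable certifies an upper bound on the equilibrium waiting time.

\begin{proposition}\label{p:upper}
For every timetable $\tau$,
\[
E_w\le\sup_{0\le x\le\lambda}\bigl\{\E B_\tau(x)-\min(\tau(x),T)\bigr\}.
\]
\end{proposition}

\begin{proof}
Let $x=\inf\{y\in[0,\lambda]:\lambda F(\tau(y))\le y\}$. The set contains $\lambda$, and monotonicity gives $\lambda F(\tau(x))\le x$. For $y<x$ we have $\lambda F(\tau(y))>y$, and so $\tau_F(y)\le\tau(y)$.

Let a walk-in arrive at time $\min(\tau(x),T)$ in the equilibrium system. Almost surely, the walk-ins ahead of her have ranks below $x$, and each of them arrived no later than under $\tau$. By~\eqref{e:V}, the workload at a time $u$ cannot increase if customers who arrive by $u$ are removed or moved earlier. Hence the system fed by the appointments and the walk-ins ahead of her is empty at time $B_\tau(x)$, and she has begun service by then. Her expected wait is at least $E_w$.
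\end{proof}

The lower bound comes from the last walk-in.

\begin{proposition}\label{p:lower}
We have $E_w\le w_0$, with equality if $F(0)=1$. If $F(0)<1$, then
\begin{equation}\label{e:last}
E_w\ \ge\ \E[X-T;\,H<0]\ \ge\ \tfrac34\,D^+\,\P\bigl(Z(\lambda)>\lambda+s^++2\sqrt M\bigr).
\end{equation}
\end{proposition}

\begin{proof}
$E_w(0)$ is the average of the increasing function $\E B_0(x)$ over $[0,\lambda F(0)]$. This proves the first claim. If $F(0)<1$, the absence of later atoms gives
\[
E_w=\E B_{\tau_F}(x)-\tau_F(x)\ge\E(B_0(x)-T)^+
\]
for almost every $x>\lambda F(0)$. Letting $x\uparrow\lambda$ and using~\eqref{e:B} proves the first inequality in~\eqref{e:last}.

The event $\max_j|U_j|\le2\sqrt M$ has probability at least $3/4$ and is independent of $Z$. If it occurs and $Z(\lambda)>\lambda+s^++2\sqrt M$, then $H<0$ and $X-T\ge D$.
\end{proof}

The next lemma converts a bound on $E_w$ into a bound on the workload, and hence on the cost.

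\begin{lemma}\label{l:work}
Let $V^\circ(t)$ be the workload when the strategic walk-ins are removed, and let $m^\circ(t)$ be its mean. In equilibrium, $m(t)\le m^\circ(t)+2E_w$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $t'=\inf\{u\ge0:F(u)=F(t)\}$. If $t'=0$, the strategic work arriving by $t$ has mean $\lambda F(0)$. This is at most $2E_w$, because a customer in an atom waits on average for half of it.

If $t'>0$, there are times $u\uparrow t'$ with $m(u)\le E_w(u)=E_w$. By~\eqref{e:V}, $V(t)$ is at most $V^\circ(t)+V(u)$ plus the strategic work arriving in $(u,t]$. The mean of this last term tends to zero.
\end{proof}

\subsection{The waiting time guaranteed by a reserve}

The free time of an arbitrary schedule may lie just before large groups of appointments, where it is of little use to a walk-in. We build a timetable that discards such free time and uses the rest.

\begin{theorem}\label{t:univ}
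Every schedule with $s>0$ satisfies $E_w\le 8n(n+s)/s^2$. Every schedule satisfies $E_w\le D^++8n^{2/3}$.
\end{theorem}

\begin{proof}
Let $s>0$, and put $\theta=s/(2n)$, $\kappa=1+\theta$ and $\eta=\theta/(1+2\theta)$.

\emph{Step 1: The timetable.} Consider the deterministic queue with no walk-ins in which every appointment takes time $\kappa$. Let $\Omega\subset[0,\infty)$ be the set of times at which it is empty, and let $J(t)=|\Omega\cap[0,t]|$. Then $J(T)\ge\lambda+s-\theta M$, and $u\le J(u)+\kappa M$ for all $u$. Define the closed set
\[
\Gamma=\{t\ge0: J(u)-J(t)\ge\eta(u-t)\text{ for all }u\ge t\}\subset\Omega .
\]
We measure it by the rising-sun argument of Riesz. The function $h(t)=\min_{u\ge t}\{J(u)-\eta u\}$ is piecewise linear. Its slope is almost everywhere $1-\eta$ on $\Gamma$ and $0$ off $\Gamma$. Moreover, $h(0)\le0$ and $h(T)\ge(1-\eta)J(T)-\eta\kappa M$. Since $\eta\kappa/(1-\eta)=\theta$,
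\[
|\Gamma\cap[0,T]|\ge J(T)-\theta M\ge\lambda+s-2\theta M>\kappa\lambda .
\]
Hence $\tau(x)=\inf\{t:|\Gamma\cap[0,t]|>\kappa x\}$ is a timetable with values in $\Gamma\cap[0,T]$.

\emph{Step 2: The wait of one rank.} Fix $x$, and write $t=\tau(x)$ and $B=B_\tau(x)$. Let
\begin{gather*}
\zeta_1=\max_{j\le A(t)}\{U_{A(t)}-U_j-\theta(A(t)-j)\},\qquad
\zeta_2=\sup_{y\le x}\{Z(x)-Z(y)-\kappa(x-y)\},\\
\zeta_3=\max_{j\ge A(t)}\{U_j-U_{A(t)}-\theta(j-A(t))\},\qquad \zeta=\zeta_1+\zeta_2+\zeta_3 .
\end{gather*}
Kingman's bound gives $\E\zeta_1,\E\zeta_3\le1/(2\theta)$, and the Pollaczek--Khinchine formula gives $\E\zeta_2\le1/\theta$.

Since $t\in\Omega$, at most $|[v,t]\setminus\Omega|/\kappa$ appointments lie in $[v,t]$. The ranks up to $x$ that arrive in $[v,t]$ form an interval of length at most $|[v,t]\cap\Omega|/\kappa$ ending at $x$. So~\eqref{e:V} gives $V(t)\le\zeta_1+\zeta_2$ in the system that defines $B$.

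For $u\in\Omega\cap(t,B)$, that system is busy throughout $[t,u]$. Therefore
\[
V(t)+Y(u)-Y(t)>u-t=J(u)-J(t)+\kappa\bigl(A(u)-A(t)\bigr),
\]
which implies $J(u)-J(t)<\zeta$. As $J$ grows only on $\Omega$, we get $J(B)-J(t)\le\zeta$. As $t\in\Gamma$, this gives $B-t\le\zeta/\eta$. Proposition~\ref{p:upper} now yields $E_w\le2/(\theta\eta)=8n(n+s)/s^2$.

\emph{Step 3: Arbitrary reserve.} Let $\sigma=2n^{2/3}$ and $T'=\max(T,n+\sigma)$. Since $J(T')\ge T'-\kappa M$, the argument applies with $(\sigma,T')$ in place of $(s,T)$. Proposition~\ref{p:upper} then gives $E_w\le T'-T+8n(n+\sigma)/\sigma^2\le D^++8n^{2/3}$.
\end{proof}

\section{Long sessions and examples}\label{s:long}

From now on we consider a sequence of instances, with one schedule for each, in which $T\to\infty$ and
\begin{equation}\label{e:reg}
\lambda=\beta T,\quad 0<\beta<1,\qquad \frac D{\sqrt T}\to\infty,\qquad \frac DT\to\delta,\qquad\frac RT\to r,\qquad 0<\delta+r<\infty .
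\end{equation}
A fixed weight $\gamma<1$ corresponds to $r=0$, and the scaling of~\cite{AAH} to $r>0$. The letter $b$ denotes positive constants that do not depend on $T$.

\subsection{Arbitrary schedules}

\begin{theorem}\label{t:dich}
Assume~\eqref{e:reg} with $\delta>0$. Then $E_w=o(T)$ if and only if $s/\sqrt T\to\infty$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{t:univ}. If $s/\sqrt T$ is bounded above along a subsequence, the central limit theorem bounds the probability in~\eqref{e:last} away from zero. Since also $w_0\ge\lambda/2$, Proposition~\ref{p:lower} gives $E_w\ge bT$ along that subsequence.
\end{proof}

Booking in groups shows that the order $n^2/s^2$ in Theorem~\ref{t:univ} is attained, for reserves of all orders from $\sqrt T$ to $T$.

\begin{proposition}
Assume~\eqref{e:reg} with $\delta>0$. For integers $2\le N\le(T-\lambda)/4$ there are schedules with $s\asymp\sqrt{NT}$ and $E_w\ge bT^2/s^2$.
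\end{proposition}

\begin{proof}
Put $p=(T-\lambda)/N$ and $K=\lfloor p-\sqrt p\rfloor\ge p/4$. Book $K$ customers at each of the times $0,p,\dots,(N-1)p$, and the rest at $T$. Then $s=N(p-K)\asymp\sqrt{NT}$, and the closing group has size $D+s$. By the central limit theorem, the work of $K$ customers exceeds $p$ with probability at least some $b_0>0$, uniformly in $p\ge4$.

Consider a walk-in who arrives before time $(N-1)p$. With probability at least $b_0$, the current group lasts until the next one arrives, and she waits for that one too. So $E_w\ge b_0K$ if $F$ gives mass to these times.

Otherwise all walk-ins arrive at or after $(N-1)p=T-\lambda-p$. Rank $x$ then waits for the closing group whenever the $N$th group needs more than $p$ time units and $Z(x)>\lambda$. Letting $x\uparrow\lambda$ gives $E_w\ge b_0D\,\P(Z(\lambda)>\lambda)$. In both cases $E_w\ge bp$, and $p\asymp T^2/s^2$.
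\end{proof}

\subsection{Balanced schedules}

We call the schedules \emph{balanced} if $A(\xi T)/T\to(1-\beta)\xi$ for every $\xi\in[0,1)$. Together with uniformly arriving walk-ins, such schedules load the server at rate one. Since $A$ is monotone,
\begin{equation}\label{e:bal}
t-A(t-)\le\beta t+o(T)\quad\text{uniformly on }[0,T],
\end{equation}
with equality uniformly on $[0,(1-\varepsilon)T]$ for each $\varepsilon>0$. In particular, $s=o(T)$.

\begin{lemma}\label{l:bal}
Assume~\eqref{e:reg}. For balanced schedules, $(H-s)/\sqrt{T+\lambda}$ converges in law to a standard normal variable. Moreover, $\E B_0(x)=x/\beta+o(T)$ uniformly in $x\le(1-\varepsilon)\lambda$ for each $\varepsilon>0$, and $w_0=T/2+o(T)$.
\end{lemma}

\begin{proof}
Let $t_1$ maximise $t-A(t-)$ and let $t_2$ maximise $t-Y(t-)$. Then
\[
\lambda+s-U_{A(t_1-)}\le H+Z(\lambda)\le\lambda+s-U_{A(t_2-)} .
\]
For $i=1,2$, the value $t_i-A(t_i-)$ is within $2\Delta$ of $\lambda+s$. By~\eqref{e:bal}, $t_i/T\to1$ in probability, and so $A(t_i-)/T\to1-\beta$. Kolmogorov's inequality then gives $(U_{A(t_i-)}-U_{\lfloor T-\lambda\rfloor})/\sqrt T\to0$ in probability. The first claim follows from the central limit theorem, the variance being $(T-\lambda)+2\lambda$.

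By the equality case of~\eqref{e:bal}, $B_0(\xi\lambda)/T\to\xi$ in probability for $\xi<1$. The other claims follow because $B_0$ is monotone and bounded by $X$, and $X/T$ is bounded in $L^2$.
\end{proof}

\begin{theorem}\label{t:prof}
Assume~\eqref{e:reg} with $\delta>0$. If the schedules are balanced and $s/\sqrt{T+\lambda}\to z\in[-\infty,\infty]$, then
\[
E_w/T\to\min\{\delta Q(z),\,1/2\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{l:bal}, both $\P(H<0)$ and $\P(H\le0)$ tend to $Q(z)$. Proposition~\ref{p:lower} therefore gives the lower bound, and also the upper bound $1/2$.

For the remaining bound, take $\tau(x)=(x/\beta-\varepsilon T)^+$. On the event $\Delta\le T^{2/3}$, and for large $T$, \eqref{e:bal} implies $B_0(x)\ge\tau(x)$ for all $x$. Every walk-in is then present by the time she would start under $\tau\equiv0$, so $B_\tau=B_0$. This event has probability tending to one. Hence~\eqref{e:B} gives $\E B_\tau(x)=\E B_0(x)+o(T)$ uniformly in $x$.

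For $x\le(1-\varepsilon)\lambda$ we obtain $\E B_\tau(x)-\tau(x)\le\varepsilon T+o(T)$. For larger $x$ we have $\tau(x)\ge(1-2\varepsilon)T$, and~\eqref{e:B} gives $\E B_0(x)\le T+\delta Q(z)T+o(T)$. Apply Proposition~\ref{p:upper} and let $\varepsilon\downarrow0$.
\end{proof}

All balanced schedules have the same fluid limit, yet $E_w/T$ can converge to any point of $[0,\min(\delta,1/2)]$. The fluid limit of the schedule therefore does not determine the equilibrium, even to first order.

\section{Scheduling under behavioural uncertainty}\label{s:sched}

We use two schedules. Each books all remaining customers at time $T$, and for $t<T$ they are given by
\begin{align*}
\text{late schedule:}\quad&A(t)=\lfloor(t-\lambda-\sigma)^+\rfloor,&&\sigma=\sqrt{2\lambda\log T};\\
\text{even schedule:}\quad&A(t)=\lfloor(1-\beta-\sigma/T)\,t\rfloor,&&\sigma=\sqrt{(T+\lambda)\log T}.
\end{align*}
Each has reserve $\sigma+O(1)$ and a closing group of size $D+\sigma+O(1)$.

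We also consider mixed populations. In these, each walk-in is independently strategic with probability $\varphi$ and otherwise arrives uniformly. The strategic walk-ins are in equilibrium, and the cost counts everybody's wait.

\begin{proposition}\label{p:two}
Assume~\eqref{e:reg}. In equilibrium, each of the two schedules has $E_w=O(\sqrt T)$ and cost
\[
\tfrac12D^2+(D+R)\sigma+O(T^{3/2}).
\]
For the even schedule, this cost formula holds uniformly in $\varphi\in[0,1]$.
\end{proposition}

\begin{proof}
Let $(a,L)=(0,\lambda+\sigma)$ for the late schedule and $(a,L)=(1-\beta-\sigma/T,\,T)$ for the even one. In both cases $A(t)=\lfloor at\rfloor$ on $[0,L)$, and
\[
(1-a)L=\lambda+\sigma,\qquad (aL+2\lambda)\log T\le\sigma^2 .
\]

\emph{Step 1: The waiting time.} Take $\tau(x)=x/(1-a)$. Fix $x$, and write $t=\tau(x)$ and $B=B_\tau(x)$. Up to time $t$, work arrives at rate one, apart from rounding, so $V(t)\le2\Delta+1$. If $B<L$, then $B-t=V(t)+Y(B)-Y(t)$, which gives $B-t\le(4\Delta+2)/\beta$.

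If $B\ge L$, then for some $v\le t$ the work arriving in $[v,L)$, in the system that defines $B$, is at least $L-v$. For fixed $v$ its mean is at most
\[
a(L-v)+1+(1-a)(t-v)\le L-v-\sigma+1 .
\]
The centred work is a martingale as $v$ decreases. Its log moment generating function at $\theta\in(0,1)$ is at most $(aL+2\lambda)\theta^2/(2(1-\theta))$. Doob's inequality with $\theta=(\log T)/\sigma$ gives
\[
\P(B\ge L)\le\exp\Bigl(-\theta(\sigma-1)+\frac{\log T}{2(1-\theta)}\Bigr)=O(T^{-1/2}).
\]
Since always $B-t\le n+\Delta$, we obtain $\E(B-t)=O(\sqrt T)$ uniformly in $x$. Proposition~\ref{p:upper} gives $E_w=O(\sqrt T)$.

\emph{Step 2: The cost.} Before $T$, appointments arrive at rate at most one. So $m^\circ(t)=O(\sqrt T)$ for $t<T$, and $m^\circ(T)=D+\sigma+O(\sqrt T)$. By Lemma~\ref{l:work} and $m\ge m^\circ$, the same estimates hold for $m$. Hence $E_I=\sigma+O(\sqrt T)$, and~\eqref{e:cost} gives the cost.

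\emph{Step 3: Mixed populations.} For the even schedule and $\varphi>0$, rank only the strategic walk-ins, on $[0,\varphi\lambda]$. Take $\tau(x)=x/(\varphi(1-a))\le T$. Include the naive walk-ins who arrive by $\tau(x)$ in the system that defines $B_\tau(x)$, and include all naive walk-ins in $m^\circ$. The proofs of Proposition~\ref{p:upper} and Lemma~\ref{l:work} are unchanged. Walk-ins now arrive at rate $\varphi(1-a)+(1-\varphi)\beta\le1-a$, so Step~1 applies. Step~2 applies because $a+\beta\le1$. For $\varphi=0$ we simply have $m=m^\circ$.
\end{proof}

For naive walk-ins, the calculation in Step~2 also works with $\sigma=0$. Together with~\eqref{e:cost}, it gives $\Phi_u^*=\frac12D^2+O(T^{3/2})$.

\paragraph{The optimal reserve.}
Against strategic walk-ins, the logarithmic factor cannot be avoided.

\begin{theorem}\label{t:opt}
Assume~\eqref{e:reg} with $\delta>0$. Then
\[
\Phi_e^*=\tfrac12D^2+(D+R)\sqrt{2\lambda\log T}+O(T^{3/2}).
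\]
All schedules with $\Phi_e=\Phi_e^*+O(T^{3/2})$ have $s=\sqrt{2\lambda\log T}+O(\sqrt T)$ and $E_w=O(\sqrt T)$.
\end{theorem}

\begin{proof}
The late schedule gives the upper bound. For the rest, it suffices to consider schedules with
\begin{equation}\label{e:good}
\Phi_e\le\tfrac12D^2+O\bigl(T^{3/2}\sqrt{\log T}\bigr).
\end{equation}

\emph{Step 1: The reserve is nonnegative.} If $F(0)=1$, then $\int_0^Tm\ge\lambda^2/2$, which is incompatible with~\eqref{e:cost} and~\eqref{e:good}. So~\eqref{e:last} holds for large $T$.

Suppose that $s<0$ along a subsequence. As $s\ge-\lambda$, we may assume that $s/T$ converges. If the limit is zero, Theorem~\ref{t:dich} and~\eqref{e:low} contradict~\eqref{e:good}. If it is negative, then $\P(H<0)\to1$, so $E_w\ge D-o(T)$. In that case~\eqref{e:low} gives
\[
\liminf\Phi_e/T^2\ge\beta\delta+\tfrac12\bigl((\delta-\beta)^+\bigr)^2>\tfrac12\delta^2,
\]
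again a contradiction. Hence $s\ge0$ for large $T$, and~\eqref{e:low} yields
\begin{equation}\label{e:lin}
\Phi_e\ge\tfrac12D^2+\lambda E_w+(D+R)s-D .
\end{equation}
In particular, both $E_w$ and $s$ are $O(\sqrt{T\log T})$.

\emph{Step 2: The size of the reserve.} Put $y=(s+2\sqrt M)/\sqrt{2\lambda}=O(\sqrt{\log T})$. By~\eqref{e:last} and Cram\'er's theorem, $Q(y)=O(\sqrt{(\log T)/T})$. Thus $y^2\ge\log T-O(\log\log T)$, and so $s\ge\sqrt{2\lambda\log T}-O(\sqrt T)$. All claims now follow from~\eqref{e:lin}.
\end{proof}

\paragraph{The schedule designed for naive customers.}
We first note that
\begin{equation}\label{e:nb}
\Phi_u\le\tfrac12D^2+o(T^2)\quad\text{implies that the schedules are balanced.}
\end{equation}
Indeed, \eqref{e:cost} then gives $E_I=o(T)$ and $\int_0^Tm=o(T^2)$ under uniform arrivals. Since $m(t)$ is within $E_I$ of $A(t)-(1-\beta)t$, we get $\int_0^T|A(t)-(1-\beta)t|\,dt=o(T^2)$. Monotonicity of $A$ completes the argument.

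We have no formula for the naive optimum. Instead, we use only that moving its last appointment does not help. This forces the server to stay busy all day with a probability bounded away from zero. On such a day, a walk-in placed behind all the others is not served before closing.

\begin{theorem}\label{t:naive}
Assume~\eqref{e:reg}, and let the schedules satisfy $\Phi_u\le\Phi_u^*+o(T)$. When all walk-ins are strategic,
\begin{equation}\label{e:rush}
E_w\ge(1-o(1))\min\bigl\{T/2,\ De^{-1/(\delta+r)}\bigr\}.
\end{equation}
\begin{itemize}
\item[(i)] If $\delta>0$, then
\[
\liminf\frac{\Phi_e}{\Phi_e^*}\ge1+\frac{2\beta}{\delta^2}\min\Bigl\{\frac12,\ \delta e^{-1/(\delta+r)}\Bigr\}.
\]
\item[(ii)] In all cases $\Phi_e/\Phi_e^*=O((T/\log T)^{1/4})$. The ratio has exactly this order if $r>0$ and $D\asymp T^{3/4}(\log T)^{1/4}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Moving one appointment.} Let the walk-ins arrive uniformly, and delete the last appointment, whose time is $t^*$. In this reduced system, let $V'$ be the workload and $I(t,u)$ the idle time in $[t,u]$. Put
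\[
\nu=D+R,\qquad q(t,u)=\E e^{-I(t,u)},\qquad g(t)=\int_t^Tq(t,u)\,du+\nu\,q(t,T).
\]
Reinsert the appointment at time $t$, with service time $S$. This raises the workload at $u\ge t$ by $(S-I(t,u))^+$, whose conditional mean given the reduced system is $e^{-I(t,u)}$.

By conservation of work, $\E|V'(T)-D|\le\E\Delta+1+\E I(0,T)$. This is $o(T)$, because $\E I(0,T)\le E_I+1$. By~\eqref{e:exact}, the resulting schedule therefore has cost $C+g(t)+o(T)$, uniformly in $t$, where $C$ does not depend on $t$.

For $u\in[t^*,T]$, the mean work arriving by $u$ in the reduced system is $M-1+\beta u\ge u+D-1$. So $I(t^*,T)=0$ whenever $\Delta<D-1$. Since $D/\sqrt T\to\infty$, we get $g(t^*)\ge\nu-o(T)$. The choice $t=t^*$ is optimal up to $o(T)$, and hence
\[
g(t)\ge\nu'\quad\text{for all }t\in[0,T],\qquad\text{where }\nu'=\nu-o(T).
\]

\emph{Step 2: A day without idling.} Idle times decrease when a service time grows or a walk-in is added. Harris's inequality thus gives $q(0,u)\ge q(0,t)\,q(t,u)$ for $t\le u$. Consequently
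\[
G(t):=\int_t^Tq(0,u)\,du+\nu\,q(0,T)\ \ge\ q(0,t)\,g(t)\ \ge\ \nu'q(0,t)=-\nu'\,\frac{dG}{dt}(t).
\]
Integrating gives $G(T)\ge G(0)e^{-T/\nu'}$. As $G(0)=g(0)\ge\nu'$ and $G(T)=\nu q(0,T)$,
\[
q(0,T)\ge e^{-1/(\delta+r)}-o(1).
\]

\emph{Step 3: The strategic response.} The reduced system receives at most $Y(t-)+Z(\lambda)$ work before time $t$, so $I(0,T)\ge H^+$. By~\eqref{e:nb} and Lemma~\ref{l:bal}, $\P(0\le H\le T^{1/4})\to0$. Hence $\P(H<0)\ge q(0,T)-o(1)$.

The variable $H$ does not depend on when the walk-ins arrive. Also, $\E[X-T;H<0]\ge D\,\P(H<0)-\E\Delta$. Proposition~\ref{p:lower} and Lemma~\ref{l:bal} now give~\eqref{e:rush}. Claim~(i) follows from~\eqref{e:low}, $s=o(T)$ and Theorem~\ref{t:opt}.

\emph{Step 4: The worst case.} If $D\asymp T^{3/4}(\log T)^{1/4}$, then $\Phi_e\ge\lambda E_w\ge bTD$. Proposition~\ref{p:two} gives $\Phi_e^*=O(T^{3/2}\sqrt{\log T})$. This proves the lower bound in~(ii).

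For the upper bound, note that $m^\circ$ is at most the mean workload under uniform arrivals. Lemma~\ref{l:work}, \eqref{e:cost} and Theorem~\ref{t:univ} therefore give
\[
\Phi_e\le\Phi_u+O(TE_w+T)=O(TD+T^{5/3}).
\]
By~\eqref{e:cost}, $\Phi_e^*\ge bD^2$, which settles the case $\delta>0$.

If $\delta=0$, then $r>0$, and by~\eqref{e:low} every schedule costs at least $bT(E_w+s^+)$. By Proposition~\ref{p:lower}, $s\le\sqrt T$ implies $E_w\ge bD$. So $\Phi_e^*\ge bT^{3/2}$, and the ratio is $O(T^{1/6})$ when $D<T^{2/3}$.

Now let $D\ge T^{2/3}$. If $s\le\frac12\sqrt{\lambda\log T}$, Proposition~\ref{p:lower} and Cram\'er's theorem give $E_w\ge T^{2/3-1/16-o(1)}\gg\sqrt{T\log T}$. So $\Phi_e^*\ge b(D^2+T^{3/2}\sqrt{\log T})\ge bD\,T^{3/4}(\log T)^{1/4}$, which completes the proof.
\end{proof}

For fixed $\gamma$ and $\delta=1$, the bound in~(i) is $1+2\beta/e$, which exceeds $1.7$ when $\beta\ge0.96$. Table~\ref{tab} gives further values. Its first two rows scale up the overloaded example of~\cite{KKW}, in which $T=10$, $M=\lambda=6$ and $R=9$. The first row keeps $R$ fixed, and the second scales it with $T$.

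\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\beta$ & $\delta$ & $r$ & lower bound on $\liminf\Phi_e/\Phi_e^*$\\
\hline
0.6 & 0.2 & 0 & 1.04\\
0.6 & 0.2 & 0.9 & 3.41\\
0.6 & 1 & 0 & 1.44\\
0.9 & 1 & 0 & 1.66\\
\hline
\end{tabular}
\caption{The bound of Theorem~\ref{t:naive}(i), rounded down. The values concern the limit $T\to\infty$.}\label{tab}
\end{table}

\paragraph{A robust schedule.}
The late schedule is not balanced, so by~\eqref{e:nb} it is a poor choice if the walk-ins turn out to be naive. The even schedule needs no knowledge of their behaviour, and its larger reserve is the unavoidable price of that.

\begin{theorem}\label{t:rob}
Assume~\eqref{e:reg} with $\delta>0$. Uniformly in $\varphi\in[0,1]$, the even schedule costs at most $1+O(\sqrt{(\log T)/T})$ times the optimum for that $\varphi$. Conversely, all schedules with $\Phi_u\le(1+o(1))\Phi_u^*$ satisfy
\[
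\Phi_e\ge\tfrac12D^2+(1-o(1))(D+R)\sqrt{(T+\lambda)\log T},
\]
and the even schedule attains this bound.
\end{theorem}

\begin{proof}
By~\eqref{e:cost}, every schedule costs at least $\frac12D^2-O(T)$ under every arrival distribution. The claims about the even schedule thus follow from Proposition~\ref{p:two}.

For the converse, the schedules are balanced by~\eqref{e:nb}. Along any subsequence on which the bound fails, \eqref{e:good} holds. We may therefore use the conclusions of Step~1 in the proof of Theorem~\ref{t:opt}.

Fix $0<\varepsilon<1-\beta$, and put $k=\lfloor(1-\beta-\varepsilon)T\rfloor$ and $y=s+2\sqrt M$. By~\eqref{e:bal}, there is $b>0$ such that $A(t-)<k$ implies $t-A(t-)\le\lambda-bT$ for large $T$. Hence $H<0$ and $X-T\ge D$ whenever
\[
U_k>\frac{ky}{k+2\lambda},\qquad Z(\lambda)-\lambda>\frac{2\lambda y}{k+2\lambda},\qquad\min_{j\ge k}(U_j-U_k)\ge-2\sqrt M,\qquad\Delta<bT .
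\]
The first three events are independent, and the third has probability at least $3/4$. The fourth fails with probability $O(1/T)$. Cram\'er's theorem and~\eqref{e:last} give
\[
\frac{E_w}D\ge T^{-o(1)}\exp\Bigl(-\frac{y^2}{2(k+2\lambda)}\Bigr)-O(1/T).
\]
The left-hand side is $O(\sqrt{(\log T)/T})$. Therefore $s^2\ge(1-o(1))(T+\lambda-\varepsilon T)\log T$. Insert this into~\eqref{e:lin} and let $\varepsilon\downarrow0$.
\end{proof}

\section{Conclusion}\label{s:concl}

Consider a long session with proportional overload, in which walk-in demand is a fixed fraction of capacity below one. The reserve then decides whether strategic walk-ins wait for a positive fraction of the day. The optimal reserve makes the chance that the last walk-in is caught behind the backlog about $T^{-1/2}$, which takes about $\sqrt{\log T}$ standard deviations. A planner who assumes naive arrivals leaves that chance bounded away from zero and loses a constant factor. Insuring against strategic behaviour costs only a vanishing fraction of the total.

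Several questions remain. Theorem~\ref{t:naive}(i) is a lower bound, and we have not determined the exact limiting loss. Our lower bounds on waiting assume that all walk-ins are strategic. Naive walk-ins can occupy the last places in the queue, so we expect even a small share of them to weaken the rush, and it would be useful to locate that transition. Early arrivals, general service times and walk-in demand at or above capacity are also left for future work.

\appendix
\section{Existence of an equilibrium}\label{a:ex}

We check that the shooting construction of~\cite{GH,KKW} allows shared appointment times. Let $P_k(t)$ be the probability that $k$ customers are present, and let $w(k,t)$ be the expected wait of a walk-in who finds $k$ customers. Put $d_k(t)=w(k+1,t)-w(k,t)\in[1,M+1]$. Between appointment times, $\partial_tw(k,t)=d_{k-1}(t)-1$ for $k\ge1$, and $w(0,t)=0$. If walk-ins arrive with intensity $\ell(t)$, the forward equations give
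\[
E_w'(t)=-(1-P_0(t))+\ell(t)\sum_kP_k(t)d_k(t).
\]
At an appointment time shared by $j$ customers, $E_w(t)$ jumps upwards by $P_0(t-)\,w(j,t)$.

Fix $c>0$. Place at time $0$ the Poisson mass that makes the expected wait there equal to $c$, or no mass if the wait already exceeds $c$. This mass is continuous in $c$, is at most $2c$, and tends to infinity with $c$. In each interval between appointment times, take $\ell=0$ until $E_w(t)$ falls to $c$, and $\ell=(1-P_0)/\sum_kP_kd_k$ afterwards. Then $E_w(t)\ge c$ everywhere, with equality wherever walk-ins arrive.

In both phases the forward equations are Lipschitz on probability vectors in total variation. In the first phase $E_w(t)$ is strictly decreasing. So the switching times and the total mass are continuous in $c$. In the second phase $\ell\le1-P_0\le c$, so the total mass is at most $(2+T)c$. It therefore equals $\lambda$ for some $c$, and this value gives an equilibrium.

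\begin{thebibliography}{99}
\bibitem{AMR} M. Arbatskaya, K. Mukhopadhaya and E. Rasmusen. The parking lot problem. Discussion paper CIRJE-F-119, University of Tokyo, 2001.
\bibitem{AAH} M. Armony, R. Atar and H. Honnappa. Asymptotically optimal appointment schedules with customer no-shows. arXiv:1708.05920.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{GH} A. Glazer and R. Hassin. ?/M/1: On the equilibrium distribution of customer arrivals. \emph{European J. Oper. Res.} 13, 1983.
\bibitem{HK} R. Hassin and Y. Kleiner. Equilibrium and optimal arrival patterns to a server with opening and closing times. \emph{IIE Transactions} 43, 2011.
\bibitem{HR} M. Haviv and L. Ravner. A survey of queueing systems with strategic timing of arrivals. \emph{Queueing Systems} 99, 2021.
\bibitem{HS} C. A. Holt and R. Sherman. Waiting-line auctions. \emph{J. Political Economy} 90, 1982.
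\bibitem{JS} S. Juneja and N. Shimkin. The concert queueing game: strategic arrivals with waiting and tardiness costs. \emph{Queueing Systems} 74, 2013.
\bibitem{KKW} W. Karunarathne, C. M. P. Koopmans and J. Wang. Strategic timing of arrivals to a queueing system with scheduled customers. arXiv:2502.20105, version of October 2026.
\bibitem{King} J. F. C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika} 49, 1962.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Liu} N. Liu, W. van Jaarsveld, S. Wang and G. Xiao. Managing outpatient service with strategic walk-ins. \emph{Management Science} 69, 2023.
\bibitem{TMP} R. Talak, D. Manjunath and A. Proutiere. Strategic arrivals to queues offering priority service. arXiv:1704.05986.
\bibitem{WLW} S. Wang, N. Liu and G. Wan. Managing appointment-based services in the presence of walk-in customers. \emph{Management Science} 66, 2020.
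\end{thebibliography}

\end{document}
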